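\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[mathscr]{eucal}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\scX{\mathscr{X}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Int{\mathsf{int}}
\def\Clo{\mathsf{clo}}
\def\eps{\varepsilon}

\begin{document}

\title{A partition criterion for diffusion in large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Grabisch, Rusinowska and Venel, in which each agent of an infinite network of bounded degree becomes active with a probability given by an aggregation function of its active neighbors. Let $\rho$ be the largest total value that this function assigns to the blocks of a nontrivial partition of a neighborhood. If aggregation is strict and $\rho\leq1$, then on every network the diffusion from a finite set converges almost surely, agent by agent, to a consensus or to the 2-cycle on a bipartition. If aggregation is strict and the society is homogeneous (transitive and unimodular), cascades obey the upper bounds of a branching process of mean $\rho$: expected size $O(1/(1-\rho))$ for $\rho<1$, tail $O(n^{-1/2})$ for $\rho=1$, and survival probability $O(\rho-1)$ for $\rho>1$. All three orders are attained. When agents may count a neighbor several times or not at all, an aggregation function permits unbounded growth in some homogeneous society if and only if $\rho>1$. Applied to best response in a random neighborhood, these results give stochastic counterparts of the period-two theorem of Goles and Olivos and, for homogeneous societies, of Morris's bound of one half.
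\end{abstract}

\noindent{\bf JEL Classification}: C73, D85

\vspace{2mm}
\noindent{\bf Keywords}: diffusion, countable network, aggregation function, contagion, sampling best response, extinction

\section{Introduction}

Two general theorems shape the theory of diffusion under the threshold rule of \cite{gra78}. On a finite network, the dynamics ends in a fixed point or in a cycle of length two \citep{gol80,pol83}. On an infinite network, an action that needs the support of more than half of an agent's neighbors cannot spread from a finite set to the whole population \citep{mor00}. Both are proved by means of an energy, essentially a count of disagreeing links, that cannot increase.

We start from the model of \cite{grv22}, which makes the rule random. The probability that an agent becomes active is an {\it aggregation function} of the statuses of its neighbors. The leading example is best response to a random sample of neighbors. For {\it strict} aggregation functions, under which only unanimity makes the outcome certain, these authors classify the absorbing and transient sets of configurations. On a rich bipartite network they find six classes: the two consensuses, a 2-cycle, and three classes in which both statuses keep mixing. They leave open which classes a finite set of active agents leads to, conjecture that in general all are possible, and regard the corresponding probabilities as very hard to obtain.

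The present paper addresses this question: {\it What can be said about the fate of a finite set of active agents from the aggregation function alone?} The usual tools do not answer it. Sampling errors keep creating energy. The process is not reversible, unlike the logit dynamics of \cite{blu93}. Majority-like rules are not dominated by the voter model of \cite{hol75}, and they lack its duality with random walks.

Earlier results therefore concern other settings. The energy method extends to deterministic majority dynamics on infinite graphs \citep{tam15,ben16}, and to thresholds that are drawn once and for all when every neighbor has a small weight \citep{pes25}. Sampling rules are well understood when there is no network \citep{oya15,mos26}. On lattices, \cite{cox13} and \cite{aga21} analyze rules close to the voter model. For general monotone rules on $\ZZ^d$, \cite{bez94} show that survival is an open condition, and \cite{har22} proves exponential decay in the interior of the region where inactivity is the only stationary law. Neither result locates the transition, and the hypothesis of the second fails here because both consensuses are absorbing. On general groups, \cite{cam26} treat additive systems. We know of no earlier convergence or extinction theorem that covers the majority of three sampled neighbors on all Cayley graphs.

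\medskip

Our findings are expressed through one quantity. Split a neighborhood into at least two blocks, and add up the probabilities that each block, were it the only active one, would activate the agent. The largest such sum is the {\it partition number} $\rho$. Best response in a random neighborhood has $\rho\leq1$ whenever the threshold is at least one half, whatever the sampling procedure.

First, under strict aggregation and $\rho\leq1$, the diffusion from a finite set settles on {\it every} network. Almost surely, each agent sees its neighbors disagree only finitely many times, and the limit is a consensus or the 2-cycle (Theorem~\ref{th:all}). Second, if aggregation is strict and the society is homogeneous, as on a Cayley graph, then $\rho$ acts as a reproduction number. The size and duration of a cascade satisfy, up to constants, the upper bounds of a branching process of mean $\rho$ (Theorem~\ref{th:hom}). In particular a finite set dies out when $\rho\leq1$. Third, the criterion cannot be weakened once agents may count a neighbor several times or not at all. Unbounded growth is then possible in some homogeneous society if and only if $\rho>1$, and contagion of the whole population is possible if and only if a partition into {\it two} blocks has total value above one (Theorem~\ref{th:exact}).

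The method is to run many diffusions at once. When $\rho\leq1$ they can be kept disjoint while each retains its own law. When $\rho<1$, every disagreement frees an agent with positive probability, and we start a new diffusion there. If a diffusion produced too many disagreements on average, these births would multiply exponentially, and there is no room for that. The case $\rho=1$ then follows by a change of measure. Coloring agents, and giving mutants fresh colors, are familiar from the multitype voter model and from population genetics \citep{kim64}. The change of measure is the relative entropy method of \cite{dew23}, in the form given by \cite{hut22} for percolation. To our knowledge, the partition criterion and the renewal argument are new.

\medskip

Section~\ref{sec:frame} presents the model, the partition number and the coloring. Section~\ref{sec:all} deals with arbitrary networks and Section~\ref{sec:hom} with homogeneous ones. Section~\ref{sec:gen} drops strictness and proves that the criterion is exact. Section~\ref{sec:conc} concludes. The longer proofs are in Appendices~\ref{appA} to~\ref{appD}.

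\section{The framework}\label{sec:frame}

\subsection{Countable networks and the diffusion process}

A {\it network} is a connected undirected graph on a countably infinite set $\scX$ of agents, in which each neighborhood $\Gamma(x)$ has at most $\gamma$ elements. We allow $x\in\Gamma(x)$, which accommodates inertia.

Since statuses are binary, we view an {\it aggregation function} on a finite set $D$ as a nondecreasing map $A:2^D\to[0,1]$ with $A(\varnothing)=0$ and $A(D)=1$. A {\it society} is a network together with an aggregation function $A_x$ on $\Gamma(x)$ for each agent $x$. It is {\it strict}, with constant $\kappa>0$, if
\[
\kappa\leq A_x(T)\leq1-\kappa\qquad\text{for all $x$ and all }\varnothing\neq T\subsetneq\Gamma(x).
\]
In \cite{grv22} all agents use one function, so such a $\kappa$ exists as soon as that function is strict in their sense.

Let $X_t$ be the set of active agents at time $t$. Given the past, the agents act independently, and
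\[
\PP(x\in X_{t+1}\mid X_0,\ldots,X_t)=A_x(X_t\cap\Gamma(x)).
\]
A {\it seed} is a nonempty finite set $S$. We write $\PP^S,\EE^S$ when $X_0=S$, and $\PP^o,\EE^o$ when $S=\{o\}$. The process is monotone: with common uniform random variables, a larger seed yields a larger active set at all times. The seed {\it dies out} if $X_t=\varnothing$ for some $t$. It is {\it contagious} if, with positive probability, every agent is eventually active forever.

Following \cite{grv22}, the interior, closure and frontier of a set $X$ are
\[
\Int(X)=\{x:\Gamma(x)\subseteq X\},\quad \Clo(X)=\{x:\Gamma(x)\cap X\neq\varnothing\},\quad \partial X=\Clo(X)\setminus\Int(X).
\]
An agent outside $\partial X_t$ adopts the common status of its neighbors. We count the remaining decisions:
\[
N_x=|\{t\geq0: x\in\partial X_t\}|,\qquad N=\sum_{x\in\scX}N_x .
\]

We will use two elementary facts.
\begin{enumerate}
\item[(F1)] If $\partial X=\varnothing$, then agents joined by a walk of even length have the same status. Hence $X$ is $\varnothing$, $\scX$, or a side of a bipartition. In particular, a nonempty finite set has a nonempty frontier.
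\item[(F2)] Say that a seed is {\it $\ell$-aligned} with $o$ if each of its agents is the end of a walk of exactly $\ell$ steps from $o$. In a nonbipartite network, every seed is $\ell$-aligned with $o$ for some $\ell$. In a bipartite network, this holds for each nonempty intersection of the seed with a side. The two intersections generate independent diffusions, which lie on opposite sides at all times, and $\partial X_t$ is the disjoint union of their frontiers.
\end{enumerate}

\subsection{The partition number}

\begin{definition}
The {\it partition number} of an aggregation function $A$ on $D$ is
\[
\rho(A)=\max\Big\{\sum_{i=1}^mA(T_i)\ :\ \{T_1,\ldots,T_m\}\text{ is a partition of $D$ into $m\geq2$ nonempty blocks}\Big\},
\]
with $\rho(A)=0$ if $|D|=1$. The partition number of a society is $\rho=\sup_x\rho(A_x)$.
\end{definition}

In cooperative game theory, $\rho(A)\leq1$ says that $A$ is a cohesive game \citep{osb94}. This notion is unrelated to the cohesive groups of \cite{mor00}. It is weaker than having a nonempty core, which is the condition for the diffusion to be dominated step by step by a weighted voter model.

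\begin{example}[{\bf 2-dimensional grid}]
Take $\ZZ^2$ with four neighbors, and let $a_j$ be the probability of becoming active when $j$ neighbors are active. Then $\rho=\max(4a_1,\,2a_2,\,a_1+a_3)$.
\end{example}

\begin{example}[{\bf best response in a random neighborhood}]\label{ex:br}
At each date, agent $x$ draws a random probability vector $w$ on $\Gamma(x)$, which records whom it meets and how often. Facing the set $T$ of active neighbors, it becomes active if $w(T)>q$, and tosses a fair coin if $w(T)=q$. Here $0<q<1$.

Suppose that $q\geq\frac12$, so that being active is not strictly risk dominant. In any partition, either at most one block has weight at least $\frac12$, or two blocks have weight exactly $\frac12$. Hence $\rho\leq1$, for every law of $w$.

If the agent samples $k$ neighbors uniformly with replacement, the society is strict with $\kappa=\gamma^{-k}$. If moreover $qk>\lceil k/2\rceil$, then $\rho\leq1-\gamma^{-k}$, because the sample may be split as evenly as possible between two blocks. The case $k=3$, $q=\frac12$ is the majority of three. It has $\rho=1$, and its core is empty when $|\Gamma(x)|\geq3$.
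\end{example}

A further family consists of thresholds that are redrawn at each date from a unimodal distribution function $f$.

\begin{proposition}\label{pro:uni}
Let $f:[0,1]\to[0,1]$ be nondecreasing, with $f(0)=0$ and $f(1)=1$, convex on $[0,c]$ and concave on $[c,1]$ for some $c$. Then $\rho(f\circ w)\leq1$ for every positive probability vector $w$ if and only if $f(p)+f(1-p)\leq1$ for all $p$.
\end{proposition}
\noindent(Proof in Appendix~\ref{appA}.)

\subsection{Running several diffusions at once}

Assume $\rho\leq1$. In a {\it colored process}, each agent either has one color or is blank. Let $Z^i_t$ be the set of agents of color $i$ at time $t$, so that these sets are pairwise disjoint. The passage to time $t+1$ has two stages.
\begin{itemize}
\item[-] {\it Draw.} Independently of the others, agent $x$ takes color $i$ with probability $A_x(Z^i_t\cap\Gamma(x))$, and is blank with the remaining probability.
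\item[-] {\it Births.} New colors may be given to finite sets of blank agents, by any rule that depends only on what has happened so far.
\end{itemize}

\begin{lemma}\label{lem:col}
If $\rho\leq1$, the draw is well defined and the following hold.
\begin{enumerate}[(i)]
\item Given the history up to its birth, each color evolves as the diffusion started from the set on which it was born.
\item An agent $x$ on the frontier of some color is blank after the next draw with probability at least $1-\rho(A_x)$.
\item In a strict society, an agent with a blank neighbor is blank after the next draw with probability at least $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
If one color fills $\Gamma(x)$, then $x$ takes that color. If all of $\Gamma(x)$ is blank, then $x$ is blank. Otherwise the traces of the colors on $\Gamma(x)$, together with the set $T_0$ of blank neighbors, form a partition with at least two nonempty blocks. The remaining probability is then at least $1-\rho(A_x)+A_x(T_0)\geq0$. This shows that the draw is well defined, and gives (ii) and (iii).

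Given the whole history up to time $t$, the events $\{x\in Z_{t+1}^i\}$, $x\in\scX$, are independent with probabilities $A_x(Z_t^i\cap\Gamma(x))$. Births do not alter existing colors. This gives (i).
\end{proof}

With no births, Lemma~\ref{lem:col} yields a first result. If $\rho\leq1$ and $S_1,S_2,\ldots$ are pairwise disjoint seeds, then
\begin{equation}\label{eq:disj}
\sum_i\PP^{S_i}(x\in X_t)\leq1\qquad\text{for all $x$ and $t$.}
\end{equation}

\section{Strict aggregation functions and arbitrary networks: Convergence}\label{sec:all}

In this section we put no further condition on the network, and the agents may all use different aggregation functions.

\begin{theorem}\label{th:all}
Consider a strict society with $\rho\leq1$, a seed $S$ and an agent $o$. There is a constant $M$, depending only on the network, $S$, $o$ and $\kappa$, and equal to $\gamma$ when $S=\{o\}$, such that:
\begin{enumerate}[(i)]
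\item if $\rho<1$, then $\EE^S N_o\leq M/(1-\rho)$;
\item $\PP^S(N_o\geq n)\leq 4M/\sqrt{\kappa n}$ for all $n\geq1$.
\end{enumerate}
Consequently, almost surely one of the following occurs:
\begin{enumerate}[(a)]
\item every agent is eventually inactive forever;
\item every agent is eventually active forever;
\item the network is bipartite, $X_{2t}$ converges agent by agent to one side, and $X_{2t+1}$ to the other.
\end{enumerate}
\end{theorem}
\noindent(Proof in Appendix~\ref{appB}.)

\medskip
\noindent Several comments are in order.
\begin{itemize}
\item Outcomes (a) to (c) are the three finite classes of \cite{grv22}. Since $X_t$ is finite at every date, we read their conjecture that any class can be reached as a statement about limits. In this reading it fails, on every network, for every strict rule with $\rho\leq1$: the classes with perpetual mixing never arise.
\item Strictness cannot be dropped. Under deterministic majority on the hexagonal pavement, $\rho=1$ and an active hexagon is a fixed point. Finiteness of the seed cannot be dropped either. In the voter model on $\ZZ$ started from a half-line, the frontier visits every agent infinitely often.
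\item Outcomes (b) and (c) can be likely only for exceptional seeds. Apply (\ref{eq:disj}) to two adjacent agents and use Fatou's lemma. Over any family of disjoint seeds, the probabilities of the event ``(b) or (c)'' sum to at most $2$.
\end{itemize}

\section{Strict aggregation functions and homogeneous networks: Extinction}\label{sec:hom}

Theorem~\ref{th:all} does not assert that the seed dies out. Two examples, both strict and with $\rho=1$, show what can prevent it.

\begin{example}\label{ex:half}
On the half-line $\{0,1,\ldots\}$, agent $0$ copies agent $1$, and agent $x\geq1$ copies $x-1$ with probability $\frac23$ and $x+1$ otherwise. In each of the two diffusions of (F2), the rightmost active agent performs a random walk with positive drift. From the seed $\{0,1\}$, each of (a), (b) and (c) has positive probability.
\end{example}

\begin{example}\label{ex:tree}
Take a tree in which every agent has one superior and two subordinates. An agent copies its superior with probability $0.8$ and each subordinate with probability $0.1$. All positions are alike. Yet the diffusion contains a branching process of mean $1.6$, so it may survive by moving down the hierarchy.
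\end{example}

\subsection{Conditions on the society}

Example~\ref{ex:half} has a privileged position, and in Example~\ref{ex:tree} each agent exerts more influence than it receives. The next definition excludes both. A {\it symmetry} of a society is a graph automorphism $g$ with $A_{gx}(gT)=A_x(T)$ for all $x$ and $T$.

\begin{definition}
A society is {\it homogeneous} if some group $G$ of symmetries acts transitively on $\scX$ and satisfies the mass transport principle
\begin{equation}\label{eq:mtp}
\sum_yF(o,y)=\sum_yF(y,o)
\end{equation}
for every agent $o$ and every $F:\scX^2\to[0,\infty]$ such that $F(gx,gy)=F(x,y)$ for all $g\in G$.
\end{definition}

Condition (\ref{eq:mtp}) is known as unimodularity \citep{ald07}. It holds for a group acting on one of its Cayley graphs, since $F(e,y)=F(y^{-1},e)$. Thus the grids $\ZZ^d$ with any Euclidean neighborhood, the hexagonal pavement and the regular trees are homogeneous whenever all agents use the same anonymous aggregation function.

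\subsection{Main result}

\begin{theorem}\label{th:hom}
Consider a strict homogeneous society, started from one active agent $o$.
\begin{enumerate}[(i)]
\item If $\rho<1$, then $\EE^oN\leq\dfrac{\gamma}{1-\rho}$.
\item For every value of $\rho$ and every $n\geq1$,
\[
\PP^o(N\geq n)\leq\frac{4\gamma}{\sqrt{\kappa n}}+\frac{8\gamma}{\kappa}\,(\rho-1)^+ .
\]
\end{enumerate}
\end{theorem}

The network enters these bounds only through its degree. To pass to arbitrary seeds, let $\tau=\inf\{t:X_t=\varnothing\}$ be the duration of the cascade and $R=|\bigcup_tX_t|$ its size.

\begin{corollary}\label{cor:seed}
In a strict homogeneous society, for each seed $S$ there is a constant $C$, depending only on the network, $S$ and $\kappa$, such that
\[
\PP^S(\tau+R\geq n)\leq C\big(n^{-1/2}+(\rho-1)^+\big)\quad\text{for all }n\geq1,
\]
and $\EE^S(\tau+R)\leq C/(1-\rho)$ if $\rho<1$. In particular, every seed dies out almost surely if $\rho\leq1$.
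\end{corollary}
\noindent(Both proofs are in Appendix~\ref{appC}.)

\medskip
None of the three orders of magnitude can be improved.

\begin{example}[{\bf the line}]
On $\ZZ$, let an agent with exactly one active neighbor become active with probability $a\in(0,1)$, so that $\rho=2a$. Starting from one agent, $X_t$ is a progression of step two. Its size goes up by one with probability $a^2$ and down by one with probability $(1-a)^2$, and $N=2\tau$. For $\rho<1$, Wald's identity gives $\EE^oN=2/(1-\rho)$, which is equality in Theorem~\ref{th:hom}(i). For $\rho=1$, $\PP^o(N\geq n)$ is of order $n^{-1/2}$. For $\rho>1$, the survival probability is $4(\rho-1)/\rho^2$.
\end{example}

\subsection{Asynchronous revisions}

The bounds do not depend on simultaneous updating.

\begin{proposition}\label{pro:async}
Consider a strict homogeneous society with $x\in\Gamma(x)$ for all $x$. Let the agents revise at the rings of independent Poisson clocks of rate one, and let $N$ be the number of revisions made by agents who are on the frontier. Then Theorem~\ref{th:hom} holds as stated, and every seed dies out almost surely if $\rho\leq1$.
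\end{proposition}
\noindent(Proof in Appendix~\ref{appC}.)

\medskip
For instance, let an agent switch status at rate $c(u)$, where $u$ is the fraction of its other neighbors that disagree with it. Assume that $c$ is superadditive, that $c(0)=0$, and that $c(u)>0$ for $u>0$. Rescale time so that $c(1)\leq\frac12$; the resulting aggregation function is strict. Take a partition of $\Gamma(x)$ in which the blocks not containing $x$ hold fractions $u_1,\ldots,u_m$ of the other neighbors. Its total value is $1-c(\sum_iu_i)+\sum_ic(u_i)\leq1$.

So finite sets die out on every infinite Cayley graph of finite degree. This covers the nonlinear voter model $c(u)=u^\beta$ for all $\beta\geq1$, which \cite{aga21} study for $\beta$ near $1$. It also covers the symmetric competition model $c(u)=u+(\alpha-1)u^2$ of \cite{neu99} for all $\alpha\geq1$.

\section{General aggregation functions: Exact conditions}\label{sec:gen}

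Without strictness a finite group can be stable, so the natural question is whether it can grow without bound. Here homogeneity is only needed in a statistical sense. A random society $\mathcal S$ with a distinguished agent $o$ is {\it unimodular} if $\EE\sum_yF(\mathcal S,o,y)=\EE\sum_yF(\mathcal S,y,o)$ for every measurable $F\geq0$ that is invariant under isomorphism \citep{ald07}. Homogeneous societies are unimodular. So are Cayley graphs whose agents receive i.i.d.\ anonymous aggregation functions, and infinite local limits of finite societies seen from a uniformly chosen agent.

\begin{theorem}\label{th:uni}
Consider a unimodular random society which almost surely has degrees at most $\gamma$ and $\rho\leq1$. If the seed is the ball of radius $r$ around $o$, then
\[
\EE|X_t|\leq\gamma^{2r+1}\qquad\text{for all }t.
\]
Almost surely, no seed satisfies $|X_t|\to\infty$. If in addition the society is almost surely strict, then almost surely every seed dies out.
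\end{theorem}
\noindent(Proof in Appendix~\ref{appD}.)

\medskip
We turn to the converse. Let $A$ be an aggregation function on $[k]=\{1,\ldots,k\}$. A society {\it uses} $A$ if each agent $x$ has a map $\sigma_x:[k]\to\Gamma(x)$ such that $A_x(T)=A(\sigma_x^{-1}(T))$. Thus one neighbor may fill several arguments of $A$, and another may fill none.

\begin{theorem}\label{th:exact}
Let $A$ be any aggregation function on $[k]$.
\begin{enumerate}[(i)]
\item Some homogeneous society using $A$ has a seed with $\PP(|X_t|\to\infty)>0$ if and only if $\rho(A)>1$.
\item Some homogeneous society using $A$ has a contagious seed if and only if $A(T)+A([k]\setminus T)>1$ for some $T\subseteq[k]$. The network can then be taken to be the line.
\end{enumerate}
\end{theorem}
\noindent(Proof in Appendix~\ref{appD}.)

\medskip
\noindent Let us compare this with the bound of \cite{mor00}.
\begin{itemize}
\item For the Boolean rule ``at least $qk$ active arguments'', with $k$ even, both conditions read $q\leq\frac12$. Randomness separates them. If $k=3$ and $A$ equals $\frac12$ on all nonempty proper subsets, growth is possible and contagion is not.
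\item For unimodal random thresholds with arbitrary weights, the two conditions coincide again, by Proposition~\ref{pro:uni}.
\item For best response to $k$ neighbors sampled with replacement, the critical threshold over homogeneous societies is one half, up to rounding. If $q\geq\frac12$, every seed dies out, by Example~\ref{ex:br} and Corollary~\ref{cor:seed}. If $q<\frac12$, either the rule is identical to the one with $q=\frac12$, or an agent with one active neighbor out of two becomes active with probability above $\frac12$. In the second case there is contagion on the ordinary line.
\end{itemize}

\section{Concluding remarks}\label{sec:conc}

We asked how much the aggregation function alone reveals about the fate of a finite seed. Under strict aggregation, the inequality $\rho\leq1$ forces the diffusion to settle on every network. The network can still choose among the three possible outcomes, but in a homogeneous society the seed dies out, at least as fast as a critical branching process up to constants.

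Three questions remain open. First, $\rho$ describes the worst case over networks, and $\rho>1$ need not produce growth on a given one. On $\ZZ^2$ with $a_1=0$ and $a_2=1$, for example, a seed never leaves its bounding rectangle. We do not know whether sampling best response is contagious on $\ZZ^d$, $d\geq2$, whenever it is contagious on the line. Second, for $\rho<1$ we bound the mean of $N$ in a homogeneous society, but we do not know whether its tail is exponential. Third, the constants $M$ and $C$ grow at least exponentially with the size of the seed, and polynomial bounds on grids would be of interest.

\appendix

\section{Proof of intermediate results}\label{appA}

\paragraph{Proof of Proposition~\ref{pro:uni}.}
Necessity follows by taking $w=(p,1-p)$. For sufficiency, note that $f(\frac12)\leq\frac12$. We claim that $f(p)/p$ is nondecreasing on $(0,\frac12]$.

On $(0,c]$ this follows from convexity and $f(0)=0$. Suppose $c<\frac12$. By concavity, every chord of $f$ within $[c,\frac12]$ is at least as steep as the chord over $[\frac12,1]$, whose slope is at least $1$. So for $c\leq p<p'\leq\frac12$ with $p>0$, we have $f(p)\leq p$ and
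\[
f(p')\geq f(p)+(p'-p)\geq f(p)\,p'/p .
\]
This proves the claim.

Now let $p_1\geq\cdots\geq p_m>0$ sum to one, with $m\geq2$. If $p_1\leq\frac12$, the claim gives $f(p_i)\leq p_i$ for all $i$. Otherwise it gives $\sum_{i\geq2}f(p_i)\leq f(1-p_1)\leq1-f(p_1)$. In both cases $\sum_if(p_i)\leq1$. \qed

\paragraph{A change of measure.}
Let $W\subseteq\scX$ and $0<\eps<1$. To {\it thin} a society by $\eps$ on $W$ is to multiply $A_x(T)$ by $1-\eps$ for all $x\in W$ and all $T\neq\Gamma(x)$. This multiplies $\rho(A_x)$ by $1-\eps$ for $x\in W$. Primes refer to the thinned society, and $N_W=\sum_{x\in W}N_x$. The next lemma adapts Theorem~1.3 of \cite{hut22}.

\begin{lemma}\label{lem:ent}
In a strict society, for every seed and every $n\geq1$,
\[
\PP(N_W\geq n)\leq2\Big(\frac1n+\frac{\eps^2}{\kappa}\Big)\EE'N_W .
\]
\end{lemma}
\begin{proof}
Fix a horizon $H$, and let $P,P'$ be the two laws of $(X_0,\ldots,X_H)$. They have the same finite support. The transition probabilities differ only in the decisions of the agents of $W\cap\partial X_t$. For such a decision, an activation probability $p\in[\kappa,1-\kappa]$ is replaced by $p'=(1-\eps)p$. Since $\log u\leq u-1$,
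\[
p'\log\frac{p'}{p}+(1-p')\log\frac{1-p'}{1-p}\leq\frac{(p-p')^2}{p(1-p)}\leq\frac{\eps^2}{\kappa}.
\]
By the chain rule, the relative entropy $\mathrm{KL}=\sum P'\log(P'/P)$ is at most $(\eps^2/\kappa)\,\EE'N_W$.

The same inequality for the logarithm, followed by the triangle inequality in $\ell^2$, gives for every event $E$
\[
\mathrm{KL}=-2\sum P'\log\sqrt{P/P'}\geq\sum\big(\sqrt P-\sqrt{P'}\big)^2\geq\big(\sqrt{P(E)}-\sqrt{P'(E)}\big)^2 .
\]
Hence $P(E)\leq2P'(E)+2\,\mathrm{KL}$. Take $E=\{\sum_{t<H}|W\cap\partial X_t|\geq n\}$, bound $P'(E)$ by Markov's inequality, and let $H\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{th:all}}\label{appB}

We first bound the mean of $N_o$ when agent $o$ alone has partition number below one. We then remove this assumption, and finally identify the limit.

\subsection{The renewal argument}

\begin{lemma}\label{lem:loc}
Consider a strict society with $\rho\leq1$ and $\rho(A_o)\leq1-\eta$, where $\eta>0$. If the seed $S$ is $\ell$-aligned with $o$, then
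\[
\EE^SN_o\leq\frac{\gamma(\ell+1)}{\eta\,\kappa^{\ell|S|}} .
\]
\end{lemma}
\begin{proof}
Run the following colored process. At time $0$, one color is born on $S$ and all other agents are blank. Whenever all of $S$ is blank after a draw, a new color is born on $S$. There are no other births. Let $b_t$ be the probability of a birth at time $t$, so that $b_0=1$, and let $\varphi_t=\PP^S(o\in\partial X_t)$.

Let $K_t$ be the number of colors whose frontier contains $o$ at time $t$. Summing over birth dates and using Lemma~\ref{lem:col}(i),
\[
\EE K_t=\sum_{s=0}^tb_s\varphi_{t-s}.
\]
Each of these colors occupies a neighbor of $o$, so $K_t\leq\gamma$. Therefore $\PP(K_t\geq1)\geq\EE K_t/\gamma$.

Choose a walk of $\ell$ steps from $o$ to each agent of $S$, and let $W_j$ be the set of positions of these walks after $j$ steps. Then $W_0=\{o\}$, $W_\ell=S$, $|W_j|\leq|S|$, and every agent of $W_{j+1}$ has a neighbor in $W_j$.

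Condition on a history up to time $t$ with $K_t\geq1$. By Lemma~\ref{lem:col}(ii), $W_0$ is blank after the draw of time $t+1$ with probability at least $\eta$. Suppose that $j<\ell$ and that $W_j$ is blank after the draw of time $t+1+j$. Either a birth takes place at that time, or $W_j$ is still blank when the next draw is made. In the second case, by Lemma~\ref{lem:col}(iii) and independence, $W_{j+1}$ is blank after that draw with probability at least $\kappa^{|S|}$. Finally, if $W_\ell=S$ is blank after a draw, a birth takes place. Hence there is a birth at one of the times $t+1,\ldots,t+\ell+1$ with conditional probability at least $\eta\kappa^{\ell|S|}$. It follows that
\[
\sum_{j=1}^{\ell+1}b_{t+j}\ \geq\ \frac{\eta\kappa^{\ell|S|}}{\gamma}\sum_{s=0}^tb_s\varphi_{t-s}\qquad(t\geq0).
\]

For $0<z<1$, put $B(z)=\sum_tb_tz^t$ and $\Phi(z)=\sum_t\varphi_tz^t$. Multiplying by $z^{t+\ell+1}$ and summing over $t$,
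\[
(\ell+1)B(z)\ \geq\ \frac{\eta\kappa^{\ell|S|}}{\gamma}\,z^{\ell+1}B(z)\Phi(z).
\]
Since $1\leq B(z)\leq1/(1-z)$, we may divide by $B(z)$. As $z\uparrow1$, $\Phi(z)$ increases to $\EE^SN_o$, which gives the bound.
\end{proof}

\subsection{The two bounds}

By (F2), $S$ splits into at most two parts $S'$, each $\ell'$-aligned with $o$ for some $\ell'$, and $N_o$ is the sum of their contributions. Put
\[
M=\sum_{S'}\gamma(\ell'+1)(\kappa/2)^{-\ell'|S'|}.
\]
For $S=\{o\}$ we take $\ell'=0$, so that $M=\gamma$. Lemma~\ref{lem:loc} with $\eta=1-\rho$ gives (i).

For (ii), let $\eps=\sqrt{\kappa/n}$. The claimed bound equals $4M\eps/\kappa$, so it is trivial if $\eps>\frac12$. Otherwise thin the society by $\eps$ on $W=\{o\}$. The thinned society is strict with constant $\kappa/2$, has partition number at most one, and satisfies $\rho(A'_o)\leq1-\eps$. By Lemma~\ref{lem:loc}, $\EE'N_o\leq M/\eps$. By Lemma~\ref{lem:ent},
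\[
\PP^S(N_o\geq n)\leq\frac4n\cdot\frac M\eps=\frac{4M}{\sqrt{\kappa n}} .
\]

\subsection{The limit}

By (ii), almost surely $N_x<\infty$ for every agent $x$. Let $x$ and $y$ be neighbors. For all large $t$ we have $y\notin\partial X_t$ and $x\notin\partial X_{t+1}$, so that
\[
x\in X_t\iff y\in X_{t+1}\iff x\in X_{t+2}.
\]
Thus $X_{2t}$ converges agent by agent to a set $X_\infty$. Since neighborhoods are finite and no agent is on the frontier infinitely often, $\partial X_\infty=\varnothing$. By (F1), $X_\infty$ is $\varnothing$, $\scX$ or a side of a bipartition. The first equivalence above determines the limit at odd times, and we obtain (a), (b) or (c). \qed

\section{Proof of Theorem~\ref{th:hom} and its consequences}\label{appC}

\paragraph{Part (i).}
This part does not use strictness. Let $\eta=1-\rho>0$. Run the colored process in which every agent starts with a color of its own, and every agent that is blank after a draw at once receives a new color of its own. Up to the names of the colors, its law is invariant under $G$. So the probability $b_t$ that a color is born on a given agent at time $t$ does not depend on the agent, and $b_0=1$.

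Let $K_t\leq\gamma$ again be the number of colors whose frontier contains $o$, and let $\psi_t=\EE^o|\partial X_t|$. By Lemma~\ref{lem:col}(i), and by (\ref{eq:mtp}) applied to $F(x,y)=\PP^x(y\in\partial X_{t-s})$,
\[
\EE K_t=\sum_{s=0}^tb_s\sum_y\PP^y(o\in\partial X_{t-s})=\sum_{s=0}^tb_s\psi_{t-s}.
\]
By Lemma~\ref{lem:col}(ii),
\[
b_{t+1}\ \geq\ \eta\,\PP(K_t\geq1)\ \geq\ \frac\eta\gamma\sum_{s=0}^tb_s\psi_{t-s}.
\]
For $0<z<1$, the generating functions therefore satisfy $B(z)\geq(\eta/\gamma)\,zB(z)\Psi(z)$, with $1\leq B(z)<\infty$. Dividing by $B(z)$ and letting $z\uparrow1$ gives $\EE^oN=\sum_t\psi_t\leq\gamma/\eta$.

\paragraph{Part (ii).}
Put $\delta=(\rho-1)^+$, $s=\sqrt{\kappa/n}$ and $\eps=s+2\delta$. The claimed bound equals $4\gamma\eps/\kappa$, so we may assume $\eps<1$. Thin the society by $\eps$ on all of $\scX$. It remains homogeneous, and
\[
\rho'\leq(1-\eps)(1+\delta)\leq1-(s+\delta).
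\]
By (i), $\EE'N\leq\gamma/(s+\delta)$. By Lemma~\ref{lem:ent},
\[
\PP^o(N\geq n)\leq\frac{2\gamma}{\kappa}\cdot\frac{s^2+(s+2\delta)^2}{s+\delta}\leq\frac{2\gamma}{\kappa}(2s+4\delta)=\frac{4\gamma\eps}{\kappa}.
\]
This proves the theorem. \qed

\paragraph{Proof of Corollary~\ref{cor:seed}.}
First let $S=\{o\}$. By (F1), $1\leq\tau\leq N$. Consider an agent $x\neq o$ that is active for the first time at time $t+1$. Either $x\in\partial X_t$, or $\Gamma(x)\subseteq X_t$. In the second case $t\geq1$, because every agent of a homogeneous society has at least two neighbors. Any $y\in\Gamma(x)$ then had an active neighbor at time $t-1$, as well as the inactive neighbor $x$, so $y\in\partial X_{t-1}$. Hence $R\leq1+(\gamma+1)N$, and $\tau+R\leq(\gamma+3)N$.

Next let $S$ be $\ell$-aligned with $o$. Activating in turn the sets $W_j$ from the proof of Lemma~\ref{lem:loc} shows that $\PP^o(S\subseteq X_\ell)\geq\kappa^{\ell|S|}$. By the Markov property and monotonicity,
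\[
\kappa^{\ell|S|}\,\PP^S(\tau+R\geq n)\leq\PP^o(\tau+R\geq n)\leq\PP^o\big((\gamma+3)N\geq n\big).
\]
Theorem~\ref{th:hom}(ii) gives the tail bound. Summing over $n$ and using Theorem~\ref{th:hom}(i) gives the bound on the mean. For a general seed, $\tau+R$ is at most the sum of the corresponding quantities for the two parts in (F2). \qed

\paragraph{Proof of Proposition~\ref{pro:async}.}
Assume first that $\eta=1-\rho>0$. Give each agent a color of its own at time $0$. When its clock rings, an agent makes the draw of Lemma~\ref{lem:col}, and receives a new color if the result is blank. The process is well defined because degrees are bounded. As in Lemma~\ref{lem:col}(i), each color evolves from its birth as the asynchronous diffusion.

Let $b(t)\leq1$ be the intensity of births at a given agent, and let $\psi(t)=\EE^o|\partial X_t|$. Lemma~\ref{lem:col}(ii), the strong Markov property at birth times, and (\ref{eq:mtp}) give
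\[
b(t)\geq\frac\eta\gamma\,\EE K_t=\frac\eta\gamma\Big(\psi(t)+\int_0^tb(u)\psi(t-u)\,du\Big).
\]
Taking Laplace transforms at $\lambda>0$ yields $\hat b\geq(\eta/\gamma)(1+\hat b)\hat\psi$, with $\hat b\leq1/\lambda$. Hence $\hat\psi\leq\gamma/\eta$. Letting $\lambda\downarrow0$ gives $\EE^oN=\int_0^\infty\psi(t)\,dt\leq\gamma/\eta$, which is (i).

Since $x\in\Gamma(x)$, only agents on the frontier can change status. Their successive revisions form a discrete-time chain with $N$ steps: an agent is chosen uniformly on the frontier, and then draws its status. Thinning affects only the second stage, at an entropy cost of at most $\eps^2/\kappa$ per step. So the proof of Lemma~\ref{lem:ent} applies to this chain, and (ii) follows from (i) exactly as above.

If $\rho\leq1$, a single active agent therefore dies out almost surely. With positive probability it first activates any given seed, so by monotonicity every seed dies out almost surely. \qed

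\section{Proof of Theorems~\ref{th:uni} and~\ref{th:exact}}\label{appD}

\paragraph{Proof of Theorem~\ref{th:uni}.}
Fix a realization of the society, and let $B_r(y)$ be the ball of radius $r$ around $y$. It meets $B_r(y')$ only if $y'\in B_{2r}(y)$, and $|B_{2r}(y)|\leq\gamma^{2r+1}$. A greedy procedure therefore splits the centers into $\gamma^{2r+1}$ families, within each of which the balls are disjoint. By (\ref{eq:disj}),
\[
\sum_y\PP^{B_r(y)}(o\in X_t)\leq\gamma^{2r+1}.
\]
Unimodularity, applied to $F(\mathcal S,x,y)=\PP^{B_r(x)}(y\in X_t)$, turns this into the bound on $\EE|X_t|$. By Fatou's lemma, $\liminf_t|X_t|<\infty$ almost surely. Every seed lies in some ball around $o$, so by monotonicity the same holds for every seed.

Now suppose that the society is strict. We use an observation of \cite{grv22}: $\Int(\Int(X))\subsetneq X$ for every nonempty finite $X$. Indeed, $x\in\Int(\Int(X))$ means that all walks of two steps from $x$ end in $X$. One of them returns to $x$, which gives the inclusion. Equality would make $X$ closed under such walks, hence infinite.

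The process moves from $X$ to $\Int(X)$ with probability at least $\kappa^{\gamma|X|}$, and $|\Int(X)|\leq\gamma|X|$. So a set of at most $m$ agents dies out with probability at least $\kappa^{2\gamma^2m^2}$. By L\'evy's zero--one law, extinction is almost sure on the event $\liminf_t|X_t|<\infty$. \qed

\paragraph{Proof of Theorem~\ref{th:exact}(i).}
Suppose $\rho(A)\leq1$. The nonempty preimages under $\sigma_x$ of the blocks of a partition of $\Gamma(x)$ form a partition of $[k]$, possibly with a single block. Hence every society using $A$ has $\rho\leq1$, and Theorem~\ref{th:uni} excludes $|X_t|\to\infty$.

Conversely, let $T_1,\ldots,T_m$ be a partition of $[k]$ with $\sum_iA(T_i)>1$. Take the Cayley graph of the free group on $g_1,\ldots,g_m$, and set $\sigma_x(j)=xg_i$ for $j\in T_i$. Left multiplications are symmetries, so the society is homogeneous. Start from the identity. By induction, $X_t$ consists of words of length $t$ in the letters $g_1^{-1},\ldots,g_m^{-1}$. An agent can be active at time $t+1$ only if it equals $yg_i^{-1}$ with $y\in X_t$. The pair $(y,i)$ is then unique, and the agent is active with probability $A(T_i)$. Thus $|X_t|$ is a Galton--Watson process of mean $\sum_iA(T_i)>1$, and it tends to infinity with positive probability. \qed

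\paragraph{Proof of Theorem~\ref{th:exact}(ii).}
Suppose that $A(T)+A([k]\setminus T)\leq1$ for all $T$. By monotonicity, $A_x(T)+A_x(T')\leq1$ for disjoint $T,T'\subseteq\Gamma(x)$. So the colored process with two colors and no births is well defined, and Lemma~\ref{lem:col}(i) holds for it.

Let $\theta(S)$ be the probability that, from $S$, every agent is eventually active forever. Assume $\theta(S)>0$ for some seed. By L\'evy's zero--one law, $\theta(X_t)\to1$ on that event, so some seed $S'$ has $\theta(S')>\frac12$. By transitivity, $S'$ is disjoint from $gS'$ for some symmetry $g$, and $\theta(gS')=\theta(S')$. Give these two sets different colors. Each color takes over the population with probability above $\frac12$, but the two events are disjoint. This is a contradiction.

Conversely, let $a=A(T)$ and $b=A([k]\setminus T)$ satisfy $a+b>1$. On $\ZZ$, label the links $\{2j,2j+1\}$ with $T$ and the other links with $[k]\setminus T$. Let each agent read the arguments in a label from the neighbor across that link. The maps $x\mapsto x+2$ and $x\mapsto1-x$ generate a group of symmetries of which this line is a Cayley graph, so the society is homogeneous.

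From the seed $\{0\}$, the active set is $\{u_t,u_t+2,\ldots,v_t\}$ as long as $u_t\leq v_t$. The endpoints move by independent steps $\pm1$, and each steps outward with probabilities $a$ and $b$ in alternation. Both therefore have outward speed $a+b-1>0$. By the law of large numbers, and because any finite run of outward steps has positive probability, there is a positive probability that $u_t\leq0\leq v_t$ for all $t$, with $u_t\to-\infty$ and $v_t\to\infty$. On this event, each agent $x$ is active at all large times $t$ of the same parity as $x$. By (F2) and symmetry, the seed $\{1\}$ independently does the same at the times of the other parity, with the same probability. Hence $\{0,1\}$ is contagious. \qed

\end{document}
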